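\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\muP}{\mu_{\mathrm P}}
\newcommand{\muS}{\mu_{\mathrm S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The coherence threshold of CP-AltLS]{The coherence threshold of the alternating least squares algorithm for CP tensor decompositions}
\author{Claude}
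\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Iwen, Needell, and Wang proved that alternating least squares (CP-AltLS) converges locally to an exact CP decomposition of order $N\ge3$ with $R$ terms if the coherence $\mu$ of its factor matrices is at most a small multiple of $\kappa^{-1/(N-2)}R^{-2/(N-2)}$. Here $\kappa$ is the ratio of the largest weight to the smallest.

We show that the worst-case threshold, over all mode dimensions, has order $R^{-1/(N-1)}$ for any weights. For fixed $N$ and $R\to\infty$, the threshold of the parallel algorithm is $R\mu^{N-1}=1/(N-2)+o(1)$. Beyond it, there are tensors whose unique rank decomposition attracts only a null set of initial guesses. The standard serial algorithm converges locally up to $R\mu^{N-1}=1-o(1)$, and its exponent is optimal for every $N$. The constant $1$ is optimal for $N=3$ and, along an infinite sequence of ranks, for $N=4$. The obstructions come from Reed--Solomon codes and from conics in characteristic two.

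We also prove a convergence theorem with an explicit neighbourhood, in which the factor $R^{-2/(N-2)}$ of Hu et al.\ is replaced by $R^{-1/(N-1)}$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{CP decomposition} writes a tensor of order $N$ as a weighted sum of $R$ outer products of unit vectors. The vectors belonging to one mode form a \emph{factor matrix}, and the largest absolute inner product between two of them is its \emph{coherence}.

The usual way to compute such a decomposition is \emph{alternating least squares} (CP-AltLS) \cite{CC,Har}, which repeatedly refits one factor matrix to the others. In the standard \emph{serial} algorithm, each new matrix is used at once. In the \emph{parallel} variant, all $N$ matrices are refitted from the previous iterate. Both converge locally if the coherence is small enough. This paper asks how small it has to be.

\subsection{Prior work}

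Uschmajew \cite{Usch} linearized the serial algorithm as a block Gauss--Seidel iteration and proved local linear convergence under a rank condition on the Hessian. Hu, Iwen, Needell, and Wang \cite[Theorem 3.4 and Section 3.3]{HINW} gave an explicit condition for both algorithms. Let $\mu$ bound the coherences, let $\kappa$ be the ratio of the extreme weights, and let $\eps_0$ be the initial angular error. They obtained linear convergence when
\begin{equation}\label{E:old}
\max\{\eps_0,\mu\}<C\kappa^{-\frac1{N-2}}R^{-\frac2{N-2}},\qquad C\approx1.7\times10^{-4}.
\end{equation}
Their theorem is the closest earlier result. We know of no earlier examples that locate the largest admissible coherence.

Coherence also appears in guarantees for other algorithms. Anandkumar, Ge, and Janzamin \cite{AGJ} analyzed alternating rank-one updates under incoherence together with further assumptions, such as operator norm bounds, that hold for random factors. Sharan and Valiant \cite{SV} proved approximate recovery from random initial guesses for an orthogonalized variant on symmetric third-order tensors when $\kappa\mu=o(R^{-2})$. Tang, Chhor, Klopp, and Zhang \cite{TCKZ} studied the statistical error of AltLS in the presence of noise, which we do not consider. Independently of any algorithm, Lim and Comon \cite{LC} deduced from Kruskal's theorem that the decomposition is unique if $\mu\le N/(2R+N-1)$.

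\subsection{Contributions}

We show that worst-case local convergence to an exact decomposition is governed by $\theta=R\mu^{N-1}$. The following statements hold for fixed $N\ge3$, fixed $\theta$, and large $R$, with arbitrary nonzero weights and unrestricted mode dimensions.
\begin{center}
\begin{tabular}{lll}
\hline
Algorithm & Always locally convergent if & Can fail if\\
\hline
parallel, $N\ge3$ & $\theta<1/(N-2)$ & $\theta>1/(N-2)$\\
serial, $N=3$ & $\theta<1$ & $\theta>1$\\
serial, $N=4$ & $\theta<1$ & $\theta>1$ (for infinitely many $R$)\\
serial, $N\ge4$ & $\theta<1$ & $\theta>(2N-5)^{N-1}$\\
\hline
\end{tabular}
\end{center}
Thus, at a given small coherence, the serial algorithm tolerates asymptotically at least $N-2$ times as many components as the parallel one. We also find the limiting worst-case rate of the parallel algorithm for $\theta<1$. Finally, for all $N\ge3$ and $R\ge2$, we replace the right-hand side of \eqref{E:old} by $\frac1{20}\kappa^{-1/(N-2)}R^{-1/(N-1)}$. For third-order tensors this changes $R^{-2}$ to $R^{-1/2}$, and the examples show that the exponent can be improved no further.

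\subsection{Organization}

Section~\ref{S:notation} defines the two thresholds. Section~\ref{S:main} states the theorems and proves their convergence assertions, and Section~\ref{S:examples} constructs the examples. Appendix~\ref{S:lemmas} contains the technical lemmas.

\section{Notation and preliminaries}\label{S:notation}

Throughout, $N\ge3$, $R\ge2$, and $p:=N-1$. All tensors are real.

\subsection{Tensor operations}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|_\op$ for the spectral norm, and $\|\cdot\|_s$ for the $\ell_s$ norm of a vector. The outer, Hadamard, and Khatri--Rao products are $\circ$, $*$, and $\odot$, and $M^{*k}$ is a Hadamard power. The off-diagonal part of $M$ is $M'$, and $J$ is the all-ones matrix. If $M_1,M_2\succeq0$, then $\ip{M_1}{M_2}\ge0$ and, by the Schur product theorem, $M_1*M_2\succeq0$.

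\subsection{Tensor CP decompositions}

\begin{definition}[$\mu$-coherent decomposition]
A decomposition
\[
\X=\sum_{i=1}^R\lambda_i\,a_i^1\circ\cdots\circ a_i^N
\]
with nonzero weights $\lambda_i$ and unit vectors $a_i^n\in\R^{I_n}$ is \emph{$\mu$-coherent} if $|\ip{a_i^n}{a_j^n}|\le\mu$ for all $n$ and all $i\ne j$.
\end{definition}

Let $A_n$ have columns $a_i^n$, let $\Lambda=\diag(\lambda_i)$, and let $\kappa=\max_i|\lambda_i|/\min_i|\lambda_i|$. Put $G_n=A_n^\top A_n$, $K_n=\bigodot_{m\ne n}A_m$, and $H_n=K_n^\top K_n$. Then $H_n$ is the Hadamard product of the $G_m$ with $m\ne n$, and the mode-$n$ matricization of $\X$ is $X_{(n)}=A_n\Lambda K_n^\top$. For a $\mu$-coherent decomposition, Gershgorin's theorem gives
\begin{equation}\label{E:gersh}
\|A_n\|_\op^2\le1+R\mu,\qquad \|H_n-I\|_\op\le R\mu^p.
\end{equation}
If every $A_n$ has full column rank, then $\X$ has rank $R$ and its rank decomposition is unique up to order and scaling. This is a special case of Kruskal's theorem in the form given in \cite{SB}.

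\subsection{The algorithms and their thresholds}

Given approximations $B_m\in\R^{I_m\times R}$ with unit columns $b_i^m$, the \emph{mode-$n$ update} is obtained by normalizing the columns of
\begin{equation}\label{E:update}
\hat B=X_{(n)}L(L^\top L)^+,\qquad L=\bigodot_{m\ne n}B_m.
\end{equation}
A \emph{serial sweep} performs the updates for $n=1,\dots,N$ in turn. A \emph{parallel sweep} computes them all from the same input. These are Algorithms 1 and 2 of \cite{HINW}. As there, $\eps_k$ is the value of $\max_{n,i}|\sin\angle(a_i^n,b_i^n)|$ after $k$ sweeps.

\begin{definition}[Coherence thresholds]
An algorithm is \emph{locally convergent} at a decomposition if $\eps_k\to0$ whenever $\eps_0$ is sufficiently small. We let $\muP(N,R)$ be the supremum of those $\mu\in[0,1]$ for which the parallel algorithm is locally convergent at every $\mu$-coherent decomposition of order $N$ with $R$ terms, in all dimensions $I_1,\dots,I_N$. We define $\muS(N,R)$ likewise for the serial algorithm.
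\end{definition}

When $L^\top L$ is invertible, rescaling columns of the $B_m$ only rescales columns of $\hat B$. A sweep therefore acts on the manifold $\mathcal M=\prod_n(\R\mathbb P^{I_n-1})^R$ of column lines. If every $H_n$ is invertible, the decomposition gives a fixed point $a\in\mathcal M$ near which the sweep is smooth. We call the spectral radius of its derivative at $a$ the \emph{local rate}. A local rate less than $1$ implies local linear convergence, because the sweep is then a contraction near $a$ in a suitable norm.

\section{Coherence thresholds of CP-AltLS}\label{S:main}

The first theorem determines the threshold of the parallel algorithm and its worst-case rate below the threshold.

\begin{theorem}[Threshold of parallel CP-AltLS]\label{T:par}
Fix $N\ge3$ and $\theta>0$, and let $\mu=(\theta/R)^{1/(N-1)}$.
\begin{enumerate}
\item[(a)] If $\theta<1$, the supremum of the parallel local rate over all $\mu$-coherent decompositions with $R$ terms tends to $(N-1)\theta/(1+\theta)$ as $R\to\infty$.
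\item[(b)] If $\theta>1/(N-2)$ and $R$ is sufficiently large, there are invertible $R\times R$ factor matrices of coherence $\mu$ with the following property. For any nonzero weights, the initial guesses from which the parallel algorithm converges to the decomposition, in any ordering of its terms, form a set of measure zero.
\end{enumerate}
Consequently,
\[
\lim_{R\to\infty}R\,\muP(N,R)^{N-1}=\frac1{N-2}.
\]
\end{theorem}

The serial threshold has the same exponent, and its constant is strictly larger when $N\ge4$.

\begin{theorem}[Threshold of serial CP-AltLS]\label{T:ser}
For every $N\ge3$,
\[
1\le\liminf_{R\to\infty}R^{\frac1{N-1}}\muS(N,R)\le\limsup_{R\to\infty}R^{\frac1{N-1}}\muS(N,R)\le2N-5.
\]
In particular, $R^{1/2}\muS(3,R)\to1$. Moreover, $\liminf_{R\to\infty}R^{1/3}\muS(4,R)=1$. The upper bounds are witnessed by tensors of rank exactly $R$, with arbitrarily prescribed nonzero weights and with every $H_n$ invertible.
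\end{theorem}

The third theorem is nonasymptotic and specifies a neighbourhood of convergence.

\begin{theorem}[Explicit local convergence]\label{T:explicit}
Let $0<\delta\le\frac1{20}R^{-1/(N-1)}$ and put $\rho=(10R^{1/(N-1)}\delta)^{N-2}\le\frac12$. Consider a $\mu$-coherent decomposition, and suppose that $\mu\le\delta$ and $\max\{1,\kappa\rho\}\,\eps_0\le\delta$. Then both algorithms satisfy
\[
\eps_k\le\kappa R^{\frac1{2(N-1)}}\rho^k\eps_0\qquad\text{for all }k\ge0.
\]
In particular, they converge linearly under either of the following conditions:
\begin{enumerate}
\item[(a)] $\max\{\eps_0,\mu\}\le\frac1{20}\kappa^{-\frac1{N-2}}R^{-\frac1{N-1}}$;
\item[(b)] $\max\{\kappa\eps_0,\mu\}\le\frac1{20}R^{-\frac1{N-1}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorems~\ref{T:par} and~\ref{T:ser}, no hypothesis of the form $\max\{\eps_0,\mu\}\le C(N,\kappa)R^{-\alpha}$ with $\alpha<1/(N-1)$ guarantees $\eps_k\to0$ for either algorithm. Condition (b) shows that the weights affect only the required accuracy of the initial guess. We do not claim that the restrictions on $\eps_0$ alone are optimal.
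\end{remark}

\subsection{Linearization}

We use the linearization of \cite{Usch} in a form that eliminates the weights. For $\Delta\in\R^{I_n\times R}$ with columns $d_i$, let
\[
T_n\Delta=\sum_i a_i^1\circ\cdots\circ a_i^{n-1}\circ d_i\circ a_i^{n+1}\circ\cdots\circ a_i^N.
\]
Since $\|T_n\Delta\|^2=\ip{\Delta^\top\Delta}{H_n}$, the map $T_n$ is injective if $H_n$ is invertible, and
\begin{equation}\label{E:Tlower}
\|T_n\Delta\|^2\ge(1-R\mu^p)\|\Delta\|^2.
\end{equation}
The range of $T_n$ contains the span $\mathcal S$ of the tensors $a_i^1\circ\cdots\circ a_i^N$. Let $\W_n$ be the orthogonal complement of $\mathcal S$ in that range, and let $\pi_n$ be the orthogonal projector onto $\W_n$.

\begin{lemma}\label{L:lin}
Suppose that every $H_n$ is invertible, and let $Z=(Z_1,\dots,Z_N)$ range over the nonzero elements of $\W_1\times\cdots\times\W_N$.
\begin{enumerate}
\item[(a)] The parallel local rate is $\max_Z\bigl|2\sum_{m<n}\ip{Z_m}{Z_n}\bigr|\big/\sum_n\|Z_n\|^2$.
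\item[(b)] If $\sum_nZ_n\ne0$ for all such $Z$, the serial local rate is less than $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Perturb the factor matrices to $A_m+\Delta_m\Lambda^{-1}$. Tangent vectors to $\mathcal M$ correspond to the classes of the $\Delta_m$ modulo matrices $A_mD$ with $D$ diagonal. Each class has exactly one representative with $Z_m:=T_m\Delta_m\in\W_m$.

Write the update as $\hat B=A_n\Lambda+Y_n$ to first order, so that $Y_n$ represents the new tangent vector. The fitted tensor is $\X+T_nY_n+\sum_{m\ne n}T_m\Delta_m$ to first order. The residual vanishes at $a$, so differentiating the normal equations gives
\begin{equation}\label{E:normal}
T_n^\top\Bigl(T_nY_n+\sum_{m\ne n}T_m\Delta_m\Bigr)=0.
\end{equation}
Thus the derivative of the update replaces $Z_n$ by $-\pi_n\sum_{m\ne n}Z_m$. Making these replacements simultaneously is a self-adjoint operation with quadratic form $-2\sum_{m<n}\ip{Z_m}{Z_n}$. This proves (a).

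In (b), $Z\mapsto\|\sum_nZ_n\|$ is a norm. Each replacement selects the unique minimizer of this norm in one block. If a serial sweep does not decrease the norm, then no block changes, so $\sum_nZ_n$ is orthogonal to every $\W_n$ and hence is zero. By compactness, the derivative is a strict contraction.
\end{proof}

In the next two subsections, $\theta\in(0,1)$ is fixed, $\mu=(\theta/R)^{1/p}$, and the decomposition is $\mu$-coherent. Constants in $O(\cdot)$ depend only on $N$ and $\theta$. Every $H_n$ is invertible by \eqref{E:gersh}, and $R\mu\ge R\mu^2\ge\theta$.

We separate the large and small singular directions of each factor matrix, in the spirit of weak regularity \cite{FK}. Let $P_n$ be the orthogonal projector onto the eigenvectors of $A_nA_n^\top$ with eigenvalues exceeding $R\mu^{3/2}$, and let $Q_n=I-P_n$. These projectors act on tensors in mode $n$, so projectors for different modes commute. Lemma~\ref{L:split} shows that
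\begin{equation}\label{E:zeta}
\|P_na_i^n\|^2\le\zeta:=(1+1/\theta)\mu^{1/2}.
\end{equation}
It also shows that, for $m\ne n$, $Z_n=T_n\Delta_n\in\W_n$, and $Z_m=T_m\Delta_m\in\W_m$,
\begin{equation}\label{E:cross}
|\ip{Q_nZ_n}{P_mZ_m}|+|\ip{Q_nZ_n}{Q_mZ_m}|=O(\mu^{1/4})\|\Delta_n\|\|\Delta_m\|.
\end{equation}

\subsection{The parallel algorithm}

We have to bound the cosine of the angle between two of the spaces $\W_n$. Estimating its numerator and denominator separately by \eqref{E:gersh} leads to $\theta/(1-\theta)$. The sharp value is $\theta/(1+\theta)$, because the two estimates cannot be attained together. To see this, we bound the numerator by a Gram matrix that is dominated by the Gram matrix in the denominator, and then apply Lemma~\ref{L:ball}.

\begin{proof}[Proof of Theorem~\ref{T:par}]
Let $\theta<1$. For $n=1,2$, take $Z_n=T_n\Delta_n\in\W_n$, where $\Delta_n$ has columns $d_i^n$. Put $w_i=\|d_i^1\|^2+\|d_i^2\|^2$, normalize so that $\sum_iw_i=1$, and omit the indices with $w_i=0$ from the matrices below. Let $\Pi=P_1P_2$. By \eqref{E:cross},
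\begin{equation}\label{E:amgm}
2\ip{Z_1}{Z_2}=2\ip{\Pi Z_1}{\Pi Z_2}+O(\mu^{1/4})\le\|\Pi Z_1\|^2+\|\Pi Z_2\|^2+O(\mu^{1/4}).
\end{equation}
Set $u_i=w_i^{-1/2}d_i^1\circ a_i^2$ and $v_i=w_i^{-1/2}a_i^1\circ d_i^2$, and define
\begin{gather*}
D_{ij}=\ip{u_i}{u_j}+\ip{v_i}{v_j},\qquad
E_{ij}=\ip{\Pi u_i}{\Pi u_j}+\ip{\Pi v_i}{\Pi v_j},\\
\Gamma_{ij}=\sqrt{w_iw_j}\,\prod_{l\ge3}\ip{a_i^l}{a_j^l}.
\end{gather*}
Then $\|Z_1\|^2+\|Z_2\|^2=\ip\Gamma D$ and $\|\Pi Z_1\|^2+\|\Pi Z_2\|^2=\ip\Gamma E$. Coherence, the Cauchy--Schwarz inequality, and \eqref{E:zeta} give
\[
0\preceq E\preceq D=I+D',\qquad \|D'\|\le R\mu,\qquad E_{ii}\le\zeta,\qquad \Gamma_{ii}=w_i,\qquad\|\Gamma'\|\le\mu^{p-1}.
\]
Also $\tr E\le R\zeta\le(\zeta/\theta)(R\mu)^2$. Apply Lemma~\ref{L:ball} with $t=1+1/\theta\ge2$ to obtain
\[
\ip\Gamma{tE-D}\le t\zeta-1+\|\Gamma'\|\,\|tE-D'\|
\le t\zeta-1+\theta\Bigl(t-1+\frac{t\zeta}\theta\Bigr)=2t\zeta.
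\]
By \eqref{E:Tlower}, $\ip\Gamma D\ge1-\theta$. Substituting in \eqref{E:amgm}, and repeating with $-Z_2$, yields
\[
2|\ip{Z_1}{Z_2}|\le\Bigl(\frac\theta{1+\theta}+O(\mu^{1/4})\Bigr)\bigl(\|Z_1\|^2+\|Z_2\|^2\bigr).
\]
This homogeneous inequality holds for every pair of modes. Summing over pairs and using Lemma~\ref{L:lin}(a), we bound the local rate by $p\theta/(1+\theta)+O(\mu^{1/4})$.

Conversely, for every fixed $\theta>0$, the quantity $\rho_*$ of Proposition~\ref{P:equi} below tends to $p\theta/(1+\theta)$ as $R\to\infty$. This completes (a). The limit is less than $1$ if $(N-2)\theta<1$ and greater than $1$ if $(N-2)\theta>1$. The same proposition therefore gives (b), and the formula for the threshold follows.
\end{proof}

\subsection{The serial algorithm}

For the serial algorithm it suffices that the spaces $\W_n$ be linearly independent. By \eqref{E:cross}, only the parts $P_nZ_n$ can cancel appreciably. We separate these parts by mutually orthogonal projections. This replaces each Gram matrix by a smaller one, whose off-diagonal entries may exceed $\mu$. Lemma~\ref{L:power} shows that the Gershgorin estimate nevertheless survives.

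\begin{proof}[Proof of Theorem~\ref{T:ser}]
Take $Z_n=T_n\Delta_n\in\W_n$ with $\sum_n\|\Delta_n\|^2=1$. Since $P_nZ_n\perp Q_nZ_n$, estimate \eqref{E:cross} gives
\begin{equation}\label{E:sersplit}
\Bigl\|\sum_nZ_n\Bigr\|^2=\Bigl\|\sum_nP_nZ_n\Bigr\|^2+\sum_n\|Q_nZ_n\|^2+O(\mu^{1/4}).
\end{equation}
By \eqref{E:Tlower}, $\|Q_nZ_n\|^2\ge(1-\theta)\|Q_n\Delta_n\|^2$.

The projectors $\Pi_n=P_n\prod_{m\ne n}Q_m$ have mutually orthogonal ranges, and $\Pi_nP_m=0$ for $m\ne n$. Let $V_m=A_m^\top Q_mA_m$, and let $M_n$ be the Hadamard product of the $V_m$ with $m\ne n$. Then
\[
\Bigl\|\sum_nP_nZ_n\Bigr\|^2\ge\sum_n\|\Pi_nZ_n\|^2=\sum_n\ip{\Delta_n^\top P_n\Delta_n}{M_n}.
\]
For a unit vector $x$, use \eqref{E:zeta}, the inequality of arithmetic and geometric means, and Lemma~\ref{L:power} for $G_m=A_m^\top P_mA_m+V_m$. They give
\begin{align*}
x^\top M_nx&\ge(1-\zeta)_+^p-\frac1p\sum_{m\ne n}\sum_{i\ne j}|x_i||x_j|\,|(V_m)_{ij}|^p\\
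&\ge1-\theta-2p\zeta-\zeta^3/\mu=1-\theta-O(\mu^{1/2}).
\end{align*}
Thus \eqref{E:sersplit} is at least $1-\theta-O(\mu^{1/4})$, which is positive for large $R$. By Lemma~\ref{L:lin}(b), the serial algorithm is locally linearly convergent. Since $\theta<1$ was arbitrary, the lower bound follows.

For the upper bound, let $q$ be the largest prime not exceeding $R^{1/p}$. The prime number theorem gives $q\sim R^{1/p}$, and Propositions~\ref{P:curve} and~\ref{P:RS} give $\muS(N,R)\le(2N-5)/(q-1)$. For $N=4$, Propositions~\ref{P:curve} and~\ref{P:conics} give
\[
\muS(4,q^3+q^2-1)\le\frac1{q-1}\qquad(q=4,8,16,\dots).
\]
Hence the lower limit equals $1$ in that case.
\end{proof}

\subsection{An explicit neighbourhood of convergence}

The proof in \cite{HINW} shows that the largest column error decreases at every sweep. We instead follow a weighted $\ell_{2p}$ norm of the column errors. This exponent is natural because $A_n^\top\colon\ell_2\to\ell_{2p}$ has bounded norm when $R\mu^p$ is bounded. Operator norms of this kind were used for random factors in \cite{AGJ}. Let $e^m\in\R^R$ have entries $e_i^m=|\sin\angle(a_i^m,b_i^m)|$. The estimate for a single update is Lemma~\ref{L:step}.

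\begin{proof}[Proof of Theorem~\ref{T:explicit}]
Scale $\X$ so that $\min_i|\lambda_i|=1$. Put $r=R^{1/p}$, $\sigma=r\delta$, and $\omega_0=\kappa\sqrt r\,\eps_0$. The hypotheses give $r\mu\le\sigma\le\frac1{20}$ and $\sqrt r\,\rho\omega_0\le\sigma$. We claim that each matrix produced in sweep $k$ satisfies
\[
\|\Lambda e^m\|_{2p}\le\rho^k\omega_0,\qquad\sqrt r\,\|e^m\|_{2p}\le\sigma.
\]
This holds for the initial matrices, with $k=0$. In either algorithm, the inputs to an update in sweep $k\ge1$ come from sweep $k-1$ or from earlier in sweep $k$. By induction over the updates, Lemma~\ref{L:step} applies with $\omega=\rho^{k-1}\omega_0$ and gives the first inequality. The second follows from $\|e^m\|_{2p}\le\|\Lambda e^m\|_{2p}\le\rho\omega_0$. Hence $\eps_k\le\rho^k\omega_0$.

For (a) and (b), take $\delta$ to be the right-hand side of the condition. In (a) we have $\kappa\rho=2^{-(N-2)}<1$, and in (b) we have $\max\{1,\kappa\rho\}\le\kappa$.
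\end{proof}

\section{Examples}\label{S:examples}

\subsection{Equicorrelated factors}

The parallel algorithm fails when the modes all correct the same error and together overshoot it. The extreme case occurs when all the inner products are equal.

\begin{proposition}\label{P:equi}
Let $0<\mu<1$, let $G=(1-\mu)I+\mu J\in\R^{R\times R}$, and let $A_1=\dots=A_N=A:=G^{1/2}$. For any nonzero weights, the derivative of the parallel sweep has the eigenvalue $-\rho_*$, where
\[
\rho_*=\frac{p\,\mu^{p-1}(1-\mu)(1+(R-1)\mu)}{(1-\mu^p)(1+(R-1)\mu^p)}.
\]
If $\rho_*>1$, only a null set of initial guesses converges to the decomposition, in any ordering of its terms.
\end{proposition}

\begin{proof}
Every $H_n$ equals the invertible matrix $H=(1-\mu^p)I+\mu^pJ$. We now represent each tangent vector by the unique $\Delta_m$ in its class for which $E_m:=\Delta_m^\top A$ has zero diagonal. Equation \eqref{E:normal}, which is valid for any representatives, becomes
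\begin{equation}\label{E:equi}
Y_n=-\mu^{p-1}A\Bigl(\sum_{m\ne n}E_m\Bigr)H^{-1}.
\end{equation}
For $0<\nu<1$, we have
\[
(J-I)\bigl((1-\nu)I+\nu J\bigr)^{-1}=h(\nu)J-\frac{I}{1-\nu},\qquad h(\nu)=\frac1{(1-\nu)(1+(R-1)\nu)}.
\]
Take $\Delta_m=AG^{-1}(J-I)$ for all $m$, so that $E_m=J-I$. Modulo matrices $AD$ with $D$ diagonal, $\Delta_m\equiv h(\mu)AJ\not\equiv0$ and $Y_n\equiv-p\mu^{p-1}h(\mu^p)AJ$. This gives the eigenvalue.

The derivative is also invertible. Indeed, suppose that $Y_n=AD_n$ with $D_n$ diagonal for all $n$. Then \eqref{E:equi} gives $D_nH=-\mu^{p-1}\sum_{m\ne n}E_m$, and comparing diagonals shows that $D_n=0$. Hence $\sum_{m\ne n}E_m=0$ for every $n$, which forces every $E_m$ to vanish.

We conclude by the argument used for gradient descent in \cite{LSJR}. The sweep $\Phi$ agrees with a rational map wherever the matrices $L^\top L$ are invertible, and it is a local diffeomorphism at $a$. It is therefore a local diffeomorphism outside a proper algebraic subset of $\mathcal M$. It follows that preimages of null sets are null.

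The centre-stable manifold theorem \cite[Theorem III.7]{Shub} applies to a fixed point of a smooth local diffeomorphism. It states that the points whose forward orbits remain in a small neighbourhood lie in an embedded disc $W$, whose dimension is the number of eigenvalues of modulus at most $1$, counted with multiplicity. If $\rho_*>1$, then $W$ is null. Every orbit converging to $a$ starts in the null set $\bigcup_{k\ge0}\Phi^{-k}(W)$. The same argument applies to each of the $R!$ orderings.
\end{proof}

\begin{remark}
For $N=3$, the condition $\rho_*>1$ simplifies to $(R-1)\mu^2>1$. The serial algorithm is locally convergent at these decompositions for every $N\ge3$ and $\mu<1$. To see this, apply $A^{-1}$ in each mode. The off-diagonal parts of the $Z_n$ then have disjoint supports, so $\sum_nZ_n=0$ forces $Z_n\in\mathcal S\cap\W_n=\{0\}$.
\end{remark}

\subsection{Curves of fixed points}

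To obstruct the serial algorithm, we start from a Khatri--Rao product with dependent columns. Using it directly would give a redundant decomposition and a singular least squares problem. Replacing one vector removes both defects.

\begin{proposition}\label{P:curve}
Suppose that $p$ matrices, each with $R_0$ unit columns and coherence at most $\mu$, have a Khatri--Rao product with linearly dependent columns. Then for every $R\ge R_0$ and any nonzero weights, the following hold.
\begin{enumerate}
\item[(a)] There is a $\mu$-coherent $R$-term decomposition of a tensor of order $N$ and rank $R$, with every $H_n$ invertible, at which neither algorithm is locally convergent.
\item[(b)] For every $\rho<1$, there is a $\mu$-coherent $R$-term decomposition whose factor matrices all have full column rank and at which both local rates exceed $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
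Regard the columns of the Khatri--Rao product as rank-one tensors of order $p$. A minimal dependent subfamily gives a relation
\[
v\circ w=\sum_{i=2}^{r}c_ik_i,\qquad r\le R_0.
\]
Here $k_2,\dots,k_r$ are linearly independent, $v$ is the first factor of the remaining member, and $w$ is the outer product of its other factors. Enlarge the spaces. Choose a unit vector $e$ orthogonal to all existing vectors in the mode of $v$, and put $k_1=e\circ w$. For $r<i\le R$, let $k_i$ be an outer product of further new orthonormal vectors. Then $k_1,\dots,k_R$ are linearly independent.

Let $f_1,\dots,f_R$ be orthonormal, and set $\X=\sum_i\lambda_if_i\circ k_i$. This decomposition is $\mu$-coherent. The matrix $X_{(1)}$ has rank $R$, so $\X$ does too. With $c_i=0$ for $i>r$, every real $t$ satisfies
\[
\X=\lambda_1f_1\circ(e+tv)\circ w+\sum_{i=2}^R(\lambda_if_i-tc_i\lambda_1f_1)\circ k_i.
\]
In each of these decompositions, the first factor matrix has full column rank, as does the Khatri--Rao product of the other factor matrices. Hence every $H_n$ is invertible, and each decomposition is a fixed point of both sweeps. These fixed points form a curve through $a$ with nonzero tangent. Starting at a small $t\ne0$ gives $\eps_k=\eps_0>0$ for all $k$, which proves (a).

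For (b), replace $A_n$ by $\bigl[\begin{smallmatrix}\sqrt{1-s}\,A_n\\ \sqrt s\,I\end{smallmatrix}\bigr]$, where $0\le s<1$. Coherence does not increase, and the columns are independent for $s>0$. The derivatives of both sweeps depend continuously on $s$. At $s=0$ they have the eigenvalue $1$, because of the curve of fixed points. Their spectral radii therefore exceed $\rho$ for small $s$.
\end{proof}

Part (b) shows that assuming uniqueness of the decomposition does not restore any uniform linear rate.

\subsection{Reed--Solomon codes}

The following vectors are centred versions of the columns of DeVore's matrices \cite{DeV}. The idea of partitioning the evaluation points to exclude a linear relation comes from Alon's triangle-free pseudorandom graphs \cite{Alon} and Kopparty's variant of them \cite{Kop}.

\begin{proposition}\label{P:RS}
For every $p\ge2$ and every odd prime $q$, the hypothesis of Proposition~\ref{P:curve} holds with $R_0=q^p$ and $\mu=(2p-3)/(q-1)$.
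\end{proposition}

\begin{proof}
Index the columns by the polynomials $f$ over $\F_q$ of degree less than $p$, and let $f(\infty)$ be the coefficient of $x^{p-1}$. A nonzero $f$ has at most $p-1$ zeros in $\F_q\cup\{\infty\}$. By interpolation, the values of a uniformly random $f$ at any $p$ or fewer distinct points are independent and uniform.

Let $(s_y)_{y\in\F_q}$ be the unit vertices of a regular simplex, so that $\sum_ys_y=0$ and $\ip{s_y}{s_z}=-1/(q-1)$ for $y\ne z$. Partition $\F_q\cup\{\infty\}$ into two sets $\Omega_1,\Omega_2$ of size $h=(q+1)/2$. Define the unit block vectors
\[
u_f=h^{-1/2}(s_{f(x)})_{x\in\Omega_1},\qquad v_f=h^{-1/2}(s_{f(x)})_{x\in\Omega_2}.
\]
If $f\ne g$ agree at $z\le p-1$ points of $\Omega_1$, then
\[
\ip{u_f}{u_g}=\frac{zq/h-1}{q-1}\in\Bigl[-\frac1{q-1},\frac{2p-3}{q-1}\Bigr].
\]
The same bound holds for the $v_f$. Finally,
\[
\sum_fu_f\circ\underbrace{v_f\circ\cdots\circ v_f}_{p-1}=0.
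\]
Indeed, each block is a multiple of $\sum_fs_{f(x_1)}\circ\cdots\circ s_{f(x_p)}$ with $x_1\in\Omega_1$ and $x_2,\dots,x_p\in\Omega_2$. Given the other values, $f(x_1)$ is uniform, so the sum vanishes.
\end{proof}

\subsection{Conics in characteristic two}

For $p=3$, the factor $2p-3$ can be removed. We use the three conics that, together with their common nucleus, form a Denniston maximal arc of degree four \cite{Den}. The facts about them that we need are proved directly.

\begin{proposition}\label{P:conics}
For $p=3$ and every power of two $q\ge4$, the hypothesis of Proposition~\ref{P:curve} holds with $R_0=q^3+q^2-1$ and $\mu=1/(q-1)$.
\end{proposition}

\begin{proof}
Let $\Tr\colon\F_q\to\F_2$ be the trace, and let $\psi=(-1)^{\Tr}$. We first note that
\begin{equation}\label{E:arf}
\text{if $\alpha x_1^2+x_1x_2+\beta x_2^2$ has a nontrivial zero, then $\Tr(\alpha\beta)=0$.}
\end{equation}
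If $x_2=0$ at that zero, then $\alpha=0$. Otherwise $\alpha\beta=y^2+y$ for $y=\alpha x_1/x_2$, and $y^2+y$ has trace zero.

Fix $\tau$ with $\Tr\tau=1$, and put $\varphi(x)=x_1^2+x_1x_2+\tau x_2^2$. By \eqref{E:arf}, $\varphi$ does not vanish on $\Omega=\F_q^2\setminus\{0\}$. Its unique square root $\nu(x)$ satisfies $\nu(sx)=s\nu(x)$. Choose distinct nonzero $\gamma_1,\gamma_2,\gamma_3$ with sum zero. For $m=1,2,3$, a linear form $\ell$ on $\F_q^2$, and $t\in\F_q$, define a unit vector in $\R^\Omega$ by
\[
u^m_{\ell,t}(x)=(q^2-1)^{-1/2}\,\psi\bigl(\ell(x)+t\nu(x)/\gamma_m\bigr).
\]

For fixed $m$, the inner product of two vectors with distinct indices has the form
\[
(q^2-1)^{-1}\sum_{x\in\Omega}\psi\bigl(\ell(x)+t\nu(x)/\gamma_m\bigr),\qquad(\ell,t)\ne0.
\]
The argument of $\psi$ is linear on each of the $q+1$ lines through the origin. A line contributes $q-1$ to the sum if the argument vanishes on it, and $-1$ otherwise. The first case occurs on $z\le2$ lines, namely the zero lines of the nonzero quadratic form $\gamma_m^2\ell^2+t^2\varphi$. The inner product is thus $(zq-q-1)/(q^2-1)$, which has modulus at most $1/(q-1)$.

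Now let $\mathcal Y=\sum_{\ell,t}u^1_{\ell,t}\circ u^2_{\ell,t}\circ u^3_{\ell,t}$. By orthogonality of characters, its entry at $(\xi_1,\xi_2,\xi_3)\in\Omega^3$ vanishes unless
\begin{equation}\label{E:support}
\sum_m\xi_m=0,\qquad\sum_m\nu(\xi_m)/\gamma_m=0.
\end{equation}
Suppose that \eqref{E:support} holds with $\xi_1,\xi_2$ linearly independent. Then some linear form $\ell(x)=ax_1+bx_2$ satisfies $\ell(\xi_m)=\nu(\xi_m)/\gamma_m$ for all three $m$. Hence $\varphi+\gamma_m^2\ell^2$ vanishes at $\xi_m$, and \eqref{E:arf} gives
\[
\Tr\bigl((1+\gamma_m^2a^2)(\tau+\gamma_m^2b^2)\bigr)=0\qquad(m=1,2,3).
\]
Since $\sum_m\gamma_m^2=\sum_m\gamma_m^4=0$, adding these equations gives $\Tr\tau=0$, a contradiction.

Every solution of \eqref{E:support} therefore has the form $(x,sx,(1+s)x)$. As $\nu(x)\ne0$, the second equation determines
\[
s=\frac{\gamma_1^{-1}+\gamma_3^{-1}}{\gamma_2^{-1}+\gamma_3^{-1}}\notin\{0,1\}.
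\]
Consequently, $\mathcal Y$ is a linear combination of the $q^2-1$ tensors $e_x\circ e_{sx}\circ e_{(1+s)x}$, where the $e_x$ are the coordinate vectors of $\R^\Omega$. Adjoining these tensors to the $q^3$ summands of $\mathcal Y$ produces a dependent family. In each mode the adjoined vectors are orthonormal, and their inner products with the other vectors have modulus $(q^2-1)^{-1/2}\le1/(q-1)$.
\end{proof}

\section{Conclusion}

For exact decompositions of fixed order, coherence alone guarantees local convergence of CP-AltLS up to the scale $R^{-1/(N-1)}$ and no further. The two examples fail for different reasons. The parallel algorithm becomes unstable at a unique decomposition. In the serial examples, the decomposition itself ceases to be isolated.

We have determined the asymptotic constant of the parallel threshold for every order. For the serial threshold, we have determined the limit when $N=3$ and the lower limit when $N=4$. We have not determined whether the limit exists for $N=4$, or the value of the constant for $N\ge5$.

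\begin{thebibliography}{99}
\bibitem{Alon} N.~Alon, \emph{Explicit Ramsey graphs and orthonormal labelings}, Electron. J. Combin. 1 (1994), R12.
\bibitem{AGJ} A.~Anandkumar, R.~Ge, and M.~Janzamin, \emph{Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates}, arXiv:1402.5180.
\bibitem{CC} J.~D.~Carroll and J.-J.~Chang, \emph{Analysis of individual differences in multidimensional scaling via an N-way generalization of ``Eckart--Young'' decomposition}, Psychometrika 35 (1970), 283--319.
\bibitem{Den} R.~H.~F.~Denniston, \emph{Some maximal arcs in finite projective planes}, J. Combin. Theory 6 (1969), 317--319.
\bibitem{DeV} R.~A.~DeVore, \emph{Deterministic constructions of compressed sensing matrices}, J. Complexity 23 (2007), 918--925.
\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica 19 (1999), 175--220.
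\bibitem{Har} R.~A.~Harshman, \emph{Foundations of the PARAFAC procedure}, UCLA Working Papers in Phonetics 16 (1970), 1--84.
\bibitem{HINW} N.~Hu, M.~A.~Iwen, D.~Needell, and R.~Wang, \emph{Convergence of the alternating least squares algorithm for CP tensor decompositions}, arXiv:2505.14037.
\bibitem{Kop} S.~Kopparty, \emph{Cayley graphs}, lecture notes, Rutgers University.
\bibitem{LSJR} J.~D.~Lee, M.~Simchowitz, M.~I.~Jordan, and B.~Recht, \emph{Gradient descent only converges to minimizers}, Conference on Learning Theory, 2016.
\bibitem{LC} L.-H.~Lim and P.~Comon, \emph{Blind multilinear identification}, arXiv:1212.6663.
\bibitem{SV} V.~Sharan and G.~Valiant, \emph{Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use}, arXiv:1703.01804.
\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.
\bibitem{SB} N.~D.~Sidiropoulos and R.~Bro, \emph{On the uniqueness of multilinear decomposition of N-way arrays}, J. Chemometrics 14 (2000), 229--239.
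\bibitem{TCKZ} R.~Tang, J.~Chhor, O.~Klopp, and A.~R.~Zhang, \emph{Revisit CP tensor decomposition: statistical optimality and fast convergence}, arXiv:2505.23046.
\bibitem{Usch} A.~Uschmajew, \emph{Local convergence of the alternating least squares algorithm for canonical tensor approximation}, SIAM J. Matrix Anal. Appl. 33 (2012), 639--652.
\end{thebibliography}

\appendix
\section{Technical lemmas}\label{S:lemmas}

\begin{lemma}\label{L:split}
Estimates \eqref{E:zeta} and \eqref{E:cross} hold for every $\mu$-coherent decomposition with $R\mu^p=\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Since $R\mu^{3/2}P_n\preceq A_nA_n^\top$ and $R\mu^2\ge\theta$, we have
\[
\|P_na_i^n\|^2\le\frac{\|A_n^\top a_i^n\|^2}{R\mu^{3/2}}\le\frac{1+R\mu^2}{R\mu^{3/2}}\le\zeta.
\]
Let $Y=Q_n\Delta_n$, and let $V$ be either $P_m\Delta_m$ or $Q_m\Delta_m$. Denote their columns by $y_i$ and $v_j$. We must bound
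\[
\ip{T_nY}{T_mV}=\sum_{i,j}\ip{y_i}{a_j^n}\ip{a_i^m}{v_j}\prod_{l\ne m,n}\ip{a_i^l}{a_j^l}.
\]
We have $\|A_n^\top Q_n\|_\op^2\le R\mu^{3/2}$ and $\|A_m\|_\op^2=O(R\mu)$. The terms with $i\ne j$ therefore contribute at most
\[
\mu^{p-1}\|A_n^\top Y\|\,\|A_m^\top V\|=O(\mu^{1/4})\|\Delta_n\|\|\Delta_m\|.
\]

For the diagonal terms, let $d_i$ be the columns of $\Delta_n$. The condition $Z_n\perp\mathcal S$ says that
\[
\ip{d_j}{a_j^n}=-\sum_{i\ne j}\ip{d_i}{a_j^n}(H_n)_{ij}.
\]
Hence the sequence $(\ip{d_j}{a_j^n})_j$ has norm at most $\mu^p\sqrt R\,\|A_n^\top\Delta_n\|=O(\mu^{1/2})\|\Delta_n\|$. Also $|\ip{P_nd_j}{a_j^n}|\le\sqrt\zeta\,\|d_j\|$. Thus $(\ip{y_j}{a_j^n})_j$ has norm $O(\mu^{1/4})\|\Delta_n\|$, and the Cauchy--Schwarz inequality gives the required bound.
\end{proof}

\begin{lemma}\label{L:ball}
Let $0\preceq E\preceq I+S$, where $\|S\|\le b$ and $\tr E\le\eta b^2$ for some $b,\eta>0$. Then $\|tE-S\|\le(t-1+t\eta)b$ for all $t\ge2$.
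\end{lemma}

\begin{proof}
From $\ip E{I+S-E}\ge0$ we obtain
\[
\|2E-S\|^2=\|S\|^2+4\ip E{E-S}\le b^2+4\tr E\le(1+2\eta)^2b^2.
\]
Now apply the triangle inequality to $tE-S=\frac t2(2E-S)+(\frac t2-1)S$.
\end{proof}

\begin{lemma}\label{L:power}
Let $U,V\succeq0$ be $R\times R$ matrices with $U_{ii}\le\zeta$. Suppose that $U+V$ has unit diagonal and off-diagonal entries of modulus at most $\mu\in(0,1]$. Then for every integer $p\ge2$ and every unit vector $x$ with nonnegative entries,
\[
\sum_{i\ne j}x_ix_j|V_{ij}|^p\le R\mu^p+p\zeta+\zeta^3/\mu.
\]
\end{lemma}

\begin{proof}
Let $\phi(s,y)=psy^{p-1}$ for even $p$, and let $\phi(s,y)=(ps+s^3)y^{p-2}$ for odd $p$. We claim that
\begin{equation}\label{E:scalar}
|y|^p+\phi(s,y)\le1\qquad\text{whenever }|s+y|\le1.
\end{equation}
For even $p$, convexity gives $y^p+psy^{p-1}\le(s+y)^p\le1$.

For odd $p$, put $k=p-2$. The case $y=0$ is trivial. By the symmetry $(s,y)\mapsto(-s,-y)$, we may therefore assume that $0<y\le1-s$. The left-hand side of \eqref{E:scalar} is $y^k(y^2+ps+s^3)$. If it is positive, it is at most $(1-s)^k(1+ks+s^2+s^3)$. It thus suffices to show that $g_k:=(1-s)^{-k}-ks\ge1+s^2+s^3$ for $s<1$. This follows from
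\[
g_1=1+s^2+s^3+\frac{s^4}{1-s},\qquad g_{k+1}-g_k=s\bigl((1-s)^{-k-1}-1\bigr)\ge0.
\]

Let $\Psi_{ij}=\mu^p\phi(U_{ij}/\mu,V_{ij}/\mu)$ for all $i,j$. Explicitly,
\[
\Psi=pU*V^{*(p-1)}\quad(p\text{ even}),\qquad
\Psi=(p\mu U+\mu^{-1}U^{*3})*V^{*(p-2)}\quad(p\text{ odd}).
\]
In both cases $\Psi\succeq0$ and $\Psi_{ii}\le p\zeta+\zeta^3/\mu$. By \eqref{E:scalar}, $|V_{ij}|^p\le\mu^p-\Psi_{ij}$ for $i\ne j$. Therefore
\[
\sum_{i\ne j}x_ix_j|V_{ij}|^p\le R\mu^p-x^\top\Psi x+\sum_ix_i^2\Psi_{ii}\le R\mu^p+p\zeta+\zeta^3/\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:step}
Let $r=R^{1/p}$, $0<\sigma\le\frac1{20}$, and $\rho=(10\sigma)^{p-1}$. Consider a $\mu$-coherent decomposition with $r\mu\le\sigma$ and $\min_i|\lambda_i|=1$. Suppose that
\[
\sqrt r\,\|e^m\|_{2p}\le\sigma,\qquad\|\Lambda e^m\|_{2p}\le\omega<1/\rho\qquad\text{for all }m\ne n.
\]
Then the mode-$n$ update has nonzero columns, and its errors satisfy $\|\Lambda e^n\|_{2p}\le\rho\omega$.
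\end{lemma}

\begin{proof}
Throughout, $m$ ranges over the $p$ modes other than $n$. Choose signs so that $c_i^m:=\ip{a_i^m}{b_i^m}\ge0$. Then $\|b_i^m-a_i^m\|\le\sqrt2e_i^m$.

Let $s<2$ be the exponent conjugate to $2p$. For $y\in\R^R$,
\[
\|A_my\|^2\le\|y\|_2^2+\mu\|y\|_1^2\le(1+\mu r)\|y\|_s^2.
\]
Duality and the triangle inequality now give
\begin{equation}\label{E:hyper}
\|A_m^\top x\|_{2p}\le1.025\|x\|,\qquad\|B_m^\top x\|_{2p}\le(1.025+\sqrt2\sigma)\|x\|\le1.1\|x\|.
\end{equation}
For $i\ne j$, both $|\ip{a_i^m}{b_j^m}|$ and $|\ip{b_i^m}{b_j^m}|$ are at most
\[
g_{ij}^m:=\mu+|\ip{a_i^m}{b_j^m-a_j^m}|+\sqrt2e_i^m.
\]
By \eqref{E:hyper} and the hypotheses, the sequence $g_j^m=(g_{ij}^m)_{i\ne j}$ satisfies
\begin{equation}\label{E:g}
\|g_j^m\|_{2p}\le(1+2.025\sqrt2)\frac\sigma{\sqrt r}\le\frac{4\sigma}{\sqrt r},\qquad\|g_j^m\|_p\le4\sigma.
\end{equation}

Let $H=L^\top L$, with $L$ as in \eqref{E:update}. By H\"older's inequality, the absolute row and column sums of $H-I$ are at most $(4\sigma)^p\le1/25$. Write $\|M\|_{\mathrm{col}}$ for the $\ell_{2p}$ norm of the sequence of Euclidean column norms of $M$. The Schur test and a Neumann series show that $H$ is invertible and
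\begin{equation}\label{E:inv}
\|MH^{-1}\|_{\mathrm{col}}\le\tfrac{25}{24}\|M\|_{\mathrm{col}}.
\end{equation}

Put $c_i=\prod_mc_i^m$, $C=\diag(c_i)$, and $F=K_n^\top L-CH$. Then $F$ has zero diagonal and
\[
\hat B=A_n\Lambda C+Y,\qquad Y=A_n\Lambda FH^{-1}.
\]
The vector $z_i^m=a_i^m-c_i^mb_i^m$ has norm $e_i^m$. For $i\ne j$, telescoping the difference
\[
F_{ij}=\prod_m\ip{a_i^m}{b_j^m}-\prod_m\ip{c_i^mb_i^m}{b_j^m}
\]
gives
\[
|\lambda_iF_{ij}|\le\sum_mh_{ij}^m\prod_{l\ne m,n}g_{ij}^l,\qquad h_{ij}^m:=|\lambda_i\ip{z_i^m}{b_j^m}|.
\]
Summing first over $j$ and using \eqref{E:hyper}, we find that $\sum_{i,j}(h_{ij}^m)^{2p}\le(1.1\omega)^{2p}$. The $\ell_2$ norm of an entrywise product of $p$ sequences is at most the product of their $\ell_{2p}$ norms. Applying this in each column and using \eqref{E:g}, we obtain
\[
\|\Lambda F\|_{\mathrm{col}}\le1.1\,p\,(4\sigma/\sqrt r)^{p-1}\omega.
\]
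By \eqref{E:gersh}, $\|A_n\|_\op\le(1+\sigma r^{p-1})^{1/2}\le1.025\,r^{(p-1)/2}$. Together with \eqref{E:inv}, this yields
\[
\|Y\|_{\mathrm{col}}\le1.2\,p\,(4\sigma)^{p-1}\omega\le(9.6\sigma)^{p-1}\omega.
\]

Since $c_j\ge(1-\sigma^2)^{p/2}\ge(1-\sigma^2)^{p-1}$, the sequence $(\|y_j\|/c_j)_j$ has $\ell_{2p}$ norm at most $\rho\omega<1$. In particular, the updated column $\lambda_jc_ja_j^n+y_j$ is nonzero. The distance from $\lambda_jc_ja_j^n$ to its span is at most $\|y_j\|$. Hence $|\lambda_j|e_j^n\le\|y_j\|/c_j$, which completes the proof.
\end{proof}

\end{document}
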